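\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\defeq}{\triangleq}
\newcommand{\rthr}{r_{\mathrm{thr}}}
\newcommand{\ron}{r_{\mathrm{on}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{How Often Does the CVaR Prophet Inequality Fail?\\ Sharp Bounds on the Set of Hard Risk Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ji (2026) showed that at each risk level \(\alpha\in(0,1)\), independent nonnegative rewards can make the ratio between the best online Conditional Value-at-Risk (CVaR) and the prophet's CVaR arbitrarily small. The hard instance depends on \(\alpha\). We determine at how many levels one instance can be hard when the policy may be tuned to the level. For every instance, the ratio of the best threshold policy has geometric mean at least \(1/e\) over \(\alpha\in(0,a)\), for every \(a\le1\). No larger constant holds for all \(a\), even for general online policies. The largest possible Lebesgue measure of the set of levels with ratio at most \(\eps\) is \((2+o(1))\,\eps e^{-1/\eps}\) as \(\eps\downarrow0\), for threshold and general policies alike. Finally, for every compact set of levels, we identify the largest factor that one instance can force a policy to lose at all of them, up to an additive logarithmic term. None of these results needs a shape or moment assumption on the rewards.
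\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

A decision maker who sees independent nonnegative rewards one at a time, and may keep only one, can secure half of the expected maximum with a single threshold \citep{krengel1978,samuel1984}. \citet{ji2026} showed that this guarantee disappears when payoffs are judged by Conditional Value-at-Risk (CVaR), the mean of their worst \(\alpha\)-fraction. For every \(\alpha\in(0,1)\), two items suffice to make the competitive ratio arbitrarily small. Ji recovers a constant by assuming that the rewards are continuous and have increasing failure rate average (IFRA) after recentering.

The second item in Ji's example is zero with probability exactly \(\alpha\), so the example is built for one decision maker. This raises the question of how far the impossibility can be strengthened. Can one instance defeat all risk levels, or a fixed fraction of them? The question matters because a risk level describes the decision maker and need not be aligned with the reward distributions. An instance with many items can contain a hard example at each of many reward scales, and we will see that it can defeat any finite set of levels at once. Nevertheless, every instance is easy at most levels. We prove three results of this kind. In each, the instance is fixed first and the policy is chosen with knowledge of \(\alpha\).

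The first is a distribution-free CVaR prophet inequality on average (Theorem~\ref{thm:average}). For every instance and every \(a\in(0,1]\), the ratio of the best threshold policy has geometric mean at least \(1/e\) over \(\alpha\in(0,a)\). Two-item instances show that the constant is sharp as \(a\downarrow0\), against all online policies.

The second gives the size of the exceptional set (Theorem~\ref{thm:measure}). Over all instances, the largest measure of the set of levels with ratio at most \(\eps\) is
\[
    (2+o(1))\,\eps\,e^{-1/\eps}\qquad(\eps\downarrow0).
\]
If only levels above a fixed \(a\in(0,1)\) are counted, the answer is \(\exp(-(\theta(a)+o(1))/\eps)\), where \(\theta(a)=a^{-1}\log\frac1{1-a}\). Consequently, when \(\alpha\) is uniform on \([a,a+\sigma]\), the worst-case expected ratio is asymptotic to \(\theta(a)/\log(1/\sigma)\) as \(\sigma\downarrow0\). All these guarantees use one threshold and no knowledge of the arrival order. The matching constructions hold against every online policy, even one that knows the order.

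The third describes the shape of the exceptional set (Theorem~\ref{thm:sets}). One instance can be arbitrarily hard throughout a compact set of levels exactly when the set has finite covers by intervals that are arbitrarily short relative to the gaps on their left. Measure zero is not enough: every instance has a constant ratio somewhere on a fixed Cantor set.

The bounds on the exceptional set come from one observation. If \(\alpha\) is hard, the prophet must accumulate value slowly, over quantiles at many different scales of distance below \(\alpha\). This forces a long stretch of levels to the left of each cluster of hard levels. The main work is to make these stretches disjoint, and then to count them without losing a constant factor.

\subsection{Related Work}

\noindent\textbf{CVaR and optimal stopping.}
The closest work is \citet{ji2026}, whose model and tie-breaking convention we adopt. We use two of its ideas. One is the threshold-floor estimate \eqref{eq:floor} below. The other is the hard instance, in which a reward of equal-revenue type precedes a large reward that may fail to appear; our construction stacks continuous versions of it. Ji's results concern one level at a time, and we know of no earlier bound on the set of levels at which a given instance is hard. The variational formula for CVaR is due to \citet{rockafellar2000}. \citet{jeong2026} use it to compute CVaR stopping rules.

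\noindent\textbf{Thresholds and the law of the maximum.}
The tail bound in Lemma~\ref{lem:threshold} appears, for continuous distributions, in \citet[Eq.~(17)]{ezra2024}. We include a proof that covers atoms. At \(\alpha=1\) the threshold-floor estimate is the monopoly revenue of the maximum, which \citet{kleer2025} study as a guarantee for correlated rewards.

\noindent\textbf{Geometric means and exceptional sets.}
The constant \(e\) is familiar from Carleman-type inequalities \citep{carleson1954}. \citet{tamuz2012} proved that monopoly revenue is at least \(1/e\) times the geometric mean of a buyer's value. Theorem~\ref{thm:average} is in that spirit, but it keeps the full benchmark at each level and takes the geometric mean across levels. The exponential bound in Theorem~\ref{thm:measure} resembles the inequality of \citet{john1961}, and perturbing a parameter to escape a fragile worst case is the idea of smoothed analysis \citep{spielman2004}. Our proofs do not rely on these results.

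\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and gives two bounds on policies. Section~\ref{sec:average} proves the \(1/e\) guarantee. Section~\ref{sec:hard} treats the size and shape of the set of hard levels, with the supporting estimates collected at its end.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conventions and Notation}
\label{sec:prelim}

For a nonnegative random variable \(Z\) with cdf \(F_Z\) and quantile function \(Q_Z(u)=\inf\{x:F_Z(x)\ge u\}\), write \(L_\alpha(Z)\defeq\alpha\cvar_\alpha(Z)\). We use the standard identities
\begin{equation}
    L_\alpha(Z)
    =\int_0^\alpha Q_Z(u)\,du
    =\int_0^\infty(\alpha-F_Z(x))_+\,dx
    =\sup_{t\ge0}\bigl\{\E{Z\wedge t}-(1-\alpha)t\bigr\}.
    \label{eq:cvar}
\end{equation}
Logarithms are natural, and \(|A|\) is the Lebesgue measure of \(A\). For \(p\in[0,1)\), let
\[
    \theta(p)\defeq\int_0^1\frac{dy}{1-yp}=1+\frac p2+\frac{p^2}3+\cdots,
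    \qquad\text{so that}\qquad
    p\,\theta(p)=\log\frac1{1-p}.
\]
The integral shows that \(\theta(p)\) is increasing and \((1-p)\theta(p)\) is decreasing. In particular,
\begin{equation}
    \frac{\theta(p)}{\theta(p')}\ge\frac{1-p'}{1-p}\qquad(0\le p\le p'<1).
    \label{eq:theta}
\end{equation}

\noindent\textbf{Instances.}
An \emph{instance} is a finite sequence \(X_1,\ldots,X_n\) of independent nonnegative real random variables with known distributions, listed in their fixed order of arrival. An online policy accepts or rejects each value irrevocably. Its payoff \(S\) is the one accepted value, or zero if there is none. Let \(M\defeq\max_iX_i\), and abbreviate \(F=F_M\), \(Q=Q_M\) and \(L(\alpha)=L_\alpha(M)\). The function \(L\) is finite and continuous on \([0,1)\). It vanishes up to \(p_0\defeq\pr{M=0}\) and is strictly increasing afterwards.

\noindent\textbf{Policies and ratios.}
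For \(q\in(0,1)\), the \emph{\(q\)-threshold policy} stops at the first value above \(Q(q)\). It also accepts values equal to \(Q(q)\), independently and with a common probability, chosen so that the probability of accepting nothing is \(q\). This is possible because \(\pr{M<Q(q)}\le q\le\pr{M\le Q(q)}\), and the choice does not depend on the order. Denote the payoff by \(S_q\), and set
\[
    T(\alpha)\defeq\sup_{0<q<1}\ \min_{\text{fixed orders}}L_\alpha(S_q),
    \qquad
    V(\alpha)\defeq\sup_S L_\alpha(S).
\]
The second supremum is over all randomized online policies for the given order. The two CVaR ratios are
\[
    \rthr(\alpha)\defeq\frac{T(\alpha)}{L(\alpha)},
    \qquad
    \ron(\alpha)\defeq\frac{V(\alpha)}{L(\alpha)},
\]
both taken to be \(1\) when \(L(\alpha)=0\). They satisfy \(\rthr\le\ron\le1\). They are Borel functions, since \(T\) and \(V\) are suprema of continuous functions. We prove every guarantee for \(\rthr\) and every impossibility for \(\ron\), starting from the next two lemmas.

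\begin{lemma}[Lower bound for threshold policies]
\label{lem:threshold}
For \(q\in(0,1)\), \(x\ge0\) and every fixed order,
\[
    \pr{S_q>x}\ge\frac{q}{\max\{q,F(x)\}}-q .
\]
\end{lemma}

\begin{proof}
If \(x<Q(q)\), both sides equal \(1-q\). Otherwise \(F(x)\ge q\). Let \(f_i=\pr{X_i\le x}\), and let \(q_i\) be the probability that item \(i\) is rejected if reached. Then \(0<q_i\le f_i\) and \(\prod_iq_i=q\), so
\[
    \pr{S_q>x}=\sum_i(1-f_i)\prod_{j<i}q_j
    \ge q\sum_i\frac{1-f_i}{\prod_{j\ge i}f_j}
    =q\Bigl(\frac1{F(x)}-1\Bigr),
\]
because the last sum telescopes.
\end{proof}

Keeping only \(x<Q(q)\) in the second integral of \eqref{eq:cvar} gives Ji's threshold-floor estimate
\begin{equation}
    T(\alpha)\ \ge\ \Phi(\alpha)\defeq\sup_{0<q<1}(\alpha-q)_+\,Q(q).
    \label{eq:floor}
\end{equation}

\begin{lemma}[Upper bound for online policies]
\label{lem:online}
Fix an index \(j\). Suppose that \(X_i\le c\) for all \(i<j\), where \(c\ge0\), and that \(\pr{X_{j+1}=\cdots=X_n=0}=b\). Then
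\[
    V(\alpha)\le\max\left\{c,\ \sup_{t\ge0}\Bigl[\int_{(1-b)t}^t\pr{X_j>x}\,dx-(b-\alpha)t\Bigr]\right\}.
\]
\end{lemma}

\begin{proof}
Fix a policy and a cap \(t\). Given any history in which item \(j\) is rejected, the expectation of \(S\wedge t\) is at most \((1-b)t\). Given that item \(j\) is reached, it is therefore at most
\[
    W\defeq\E{\max\{X_j\wedge t,(1-b)t\}}=(1-b)t+\int_{(1-b)t}^t\pr{X_j>x}\,dx .
\]
Stopping earlier pays at most \(c\), so \(\E{S\wedge t}\le\max\{c,W\}\). Now apply the last identity in \eqref{eq:cvar}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A CVaR Prophet Inequality on Average}
\label{sec:average}

\subsection{Main Result: The Constant \(1/e\)}

\begin{theorem}[Geometric-mean guarantee]
\label{thm:average}
\leavevmode
\begin{enumerate}
\item[(i)] For every instance and every \(a\in(0,1]\),
\[
    \exp\left(\frac1a\int_0^a\log\rthr(\alpha)\,d\alpha\right)\ge\frac1e .
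\]
\item[(ii)] For every \(a\in(0,1)\) and \(\eta>0\), there is a two-item instance with
\[
    \ron(\alpha)\le(1-a)^{(1-a)/a}+\eta
    \qquad\text{for all }\alpha\in(0,a].
\]
\end{enumerate}
Since \((1-a)^{(1-a)/a}\to1/e\) as \(a\downarrow0\), no constant larger than \(1/e\) is valid in (i) for all \(a\).
\end{theorem}

\begin{remark}[Random risk levels]
Every nonincreasing density on \((0,1)\) is a mixture of uniform densities on intervals \((0,a)\). If \(\alpha\) is drawn from such a density, (i) and Jensen's inequality give \(\E{\rthr(\alpha)}\ge1/e\). By (ii), this is the best constant over that class of densities, even for general policies. We do not determine the best constant for an individual value of \(a\).
\end{remark}

\begin{remark}[Ji's coefficient]
We prove (i) for \(\Phi/L\). This is a lower bound on the instance-dependent coefficient \(B_\alpha(M)\) of \citet{ji2026}, obtained by taking both the threshold and the cap equal to \(Q(q)\). Thus, when \(M>0\) almost surely, \(B_\alpha(M)\) also has geometric mean at least \(1/e\), although it can be arbitrarily small at any prescribed level.
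\end{remark}

\subsection{Proof of Theorem~\ref{thm:average}}

No multiple of \(\Phi(u)\) bounds \(L(u)\) uniformly over instances. We instead compare \(L(u)\) with \(\Phi(\beta(u))\) at a suitable higher level \(\beta(u)\), and then bound the average cost of returning from \(\beta(u)\) to \(u\).

Levels up to \(p_0\) contribute nothing to the integral in (i), and the case \(a=1\) follows from \(a<1\) by monotone convergence. By \eqref{eq:floor}, it suffices to prove that for \(p_0<a<1\),
\begin{equation}
    \int_{p_0}^a\log\frac{L(u)}{\Phi(u)}\,du\le a-p_0 .
    \label{eq:average-goal}
\end{equation}

\paragraph{Step 1: The comparison level.}
The function \(\Phi\) is convex and at most \(L\). It vanishes at \(p_0\) and is positive on \((p_0,1)\), so it is continuous and strictly increasing on that interval. For \(u\in(p_0,a)\), let
\[
    g(u)\defeq\sup_{p_0<\beta\le a}\frac{\beta-u}{\Phi(\beta)} .
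\]
The supremum is positive and is attained at some \(\beta(u)\in(u,a]\). As a supremum of affine functions, \(g\) is convex, and \(-1/\Phi(\beta(u))\) is a subgradient at \(u\). It follows that \(\beta(\cdot)\) is nondecreasing, hence measurable, and that
\begin{equation}
    \int_v^a\frac{du}{\Phi(\beta(u))}=g(v)-g(a-)\le g(v)\le\frac1{Q(v)}
    \qquad(p_0<v<a).
    \label{eq:g}
\end{equation}
The last inequality holds because \(\Phi(\beta(v))\ge(\beta(v)-v)Q(v)\).

\paragraph{Step 2: The benchmark against the higher level.}
By Tonelli's theorem and \eqref{eq:g},
\begin{equation}
    \int_{p_0}^a\frac{L(u)}{\Phi(\beta(u))}\,du
    =\int_{p_0}^aQ(v)\int_v^a\frac{du}{\Phi(\beta(u))}\,dv
    \le a-p_0 .
    \label{eq:average-first}
\end{equation}

\paragraph{Step 3: The cost of returning.}
Suppose that \(u<z<\beta(u)\) and that \(\Phi\) is differentiable at \(z\). We have \(\Phi(\beta(u))=(\beta(u)-u)/g(u)\) and \(\Phi(z)\ge(z-u)/g(u)\). With convexity, these give
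\[
    \Phi'(z)\le\frac{\Phi(\beta(u))-\Phi(z)}{\beta(u)-z}\le\frac1{g(u)}\le\frac{\Phi(z)}{z-u}.
\]
For almost every \(z\), the set \(\{u:u<z<\beta(u)\}\) therefore has measure at most \(\Phi(z)/\Phi'(z)\). Tonelli's theorem now yields
\begin{equation}
    \int_{p_0}^a\log\frac{\Phi(\beta(u))}{\Phi(u)}\,du
    =\int_{p_0}^a\frac{\Phi'(z)}{\Phi(z)}\,\bigl|\{u:u<z<\beta(u)\}\bigr|\,dz
    \le a-p_0 .
    \label{eq:average-second}
\end{equation}
Since \(\log y\le y-1\),
\[
    \log\frac{L(u)}{\Phi(u)}\le\frac{L(u)}{\Phi(\beta(u))}-1+\log\frac{\Phi(\beta(u))}{\Phi(u)} .
\]
Integrating and using \eqref{eq:average-first} and \eqref{eq:average-second} proves \eqref{eq:average-goal}, and hence (i).

\paragraph{Step 4: Tightness.}
Fix an integer \(k\ge1\). Let \(X_1\) have cdf \(F_1(x)=x^{1/k}\) on \([0,1]\). Let \(X_2\) be \(0\) with probability \(a\) and \(1\) otherwise. Then \(Q(u)=(u/a)^k\) for \(u\le a\), so
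\[
    L(\alpha)=\frac{\alpha}{k+1}\Bigl(\frac\alpha a\Bigr)^k\qquad(\alpha\le a).
\]
Lemma~\ref{lem:online} with \(j=1\), \(c=0\) and \(b=a\) gives \(V(\alpha)\le\sup_{t\ge0}\psi(t)\), where
\[
    \psi(t)=\alpha t-\int_{(1-a)t}^tF_1(x)\,dx .
\]
For \(t>1\) we have \(\psi'(t)\le\alpha-a\le0\). For \(t\le1\),
\[
    \psi(t)=\alpha t-\frac{k}{k+1}\,c_k\,t^{1+1/k},
    \qquad c_k\defeq1-(1-a)^{1+1/k}>a .
\]
The maximum is at \(t=(\alpha/c_k)^k\) and equals \(\frac{\alpha}{k+1}(\alpha/c_k)^k\). Hence \(\ron(\alpha)\le(a/c_k)^k\) for every \(\alpha\in(0,a]\). Finally, \(c_k=a+\frac{1-a}{k}\log\frac1{1-a}+O(k^{-2})\), so \((a/c_k)^k\to(1-a)^{(1-a)/a}\) as \(k\to\infty\). This proves (ii). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Set of Hard Risk Levels}
\label{sec:hard}

\noindent\textbf{Setup.}
For \(K>1\), call a level \(\alpha\in(0,1)\) \emph{\(K\)-hard} for an instance if \(\rthr(\alpha)\le1/K\). Equivalently, \(L(\alpha)>0\) and \(T(\alpha)\le L(\alpha)/K\). Theorem~\ref{thm:average} and Markov's inequality bound the measure of the \(K\)-hard levels by \(1/\log K\). The true order is exponentially small in \(K\).

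\subsection{Main Results: Size and Shape}

\begin{theorem}[Measure of the hard levels]
\label{thm:measure}
Let \(r\) be either \(\rthr\) or \(\ron\).
\begin{enumerate}
\item[(i)] As \(\eps\downarrow0\),
\[
    \sup_{\text{instances}}\bigl|\{\alpha\in(0,1):r(\alpha)\le\eps\}\bigr|=(2+o(1))\,\eps\,e^{-1/\eps}.
\]
\item[(ii)] For every instance, every \(a\in[0,1)\) and every \(\eps\in(0,1/5]\),
\[
    \bigl|\{\alpha\in(a,1):r(\alpha)\le\eps\}\bigr|\le\frac2\eps\,e^{-\theta(a)(1/\eps-5)} .
\]
The exponent is sharp. For each \(a\in(0,1)\) there is \(c(a)>0\) such that, for all sufficiently small \(\eps\), some two-item instance makes this measure at least \(c(a)\,e^{-\theta(a)/\eps}\).
\end{enumerate}
\end{theorem}

\begin{corollary}[A slightly perturbed risk level]
\label{cor:smoothed}
Fix \(a\in(0,1)\), and let \(\alpha\) be uniform on \([a,a+\sigma]\). For \(r=\rthr\) and for \(r=\ron\),
\[
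    \inf_{\text{instances}}\E{r(\alpha)}=\frac{\theta(a)+o(1)}{\log(1/\sigma)}\qquad(\sigma\downarrow0).
\]
\end{corollary}

We next ask which sets of levels can be hard at the same time. For a nonempty compact \(A\subset(0,1)\), let
\[
    \Gamma_{\mathrm{on}}(A)\defeq\sup_{\text{instances}}\ \inf_{\alpha\in A}\frac1{\ron(\alpha)},
\]
and define \(\Gamma_{\mathrm{thr}}(A)\) in the same way from \(\rthr\). Ji's impossibility result states that \(\Gamma_{\mathrm{on}}(A)=\infty\) when \(A\) is a single point. In general the answer depends on the gaps of \(A\).

\begin{definition}[Gap index]
A \emph{cover} of \(A\) is a finite sequence
\[
    0=b_0<a_1\le b_1<a_2\le b_2<\cdots<a_m\le b_m<1
\]
with \(A\subseteq\bigcup_j[a_j,b_j]\). The \emph{gap index} of \(A\) is
\[
    \Lambda(A)\defeq\sup_{\text{covers}}\ \min_{1\le j\le m}\ \frac1{\theta(b_j)}\log\frac{b_j-b_{j-1}}{b_j-a_j},
\]
where a term with \(a_j=b_j\) is \(+\infty\).
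\end{definition}

\begin{theorem}[Simultaneously hard levels]
\label{thm:sets}
For every nonempty compact \(A\subset(0,1)\),
\[
    \Lambda(A)\le\Gamma_{\mathrm{on}}(A)\le\Gamma_{\mathrm{thr}}(A)\le\Lambda(A)+\log\bigl(1+\Lambda(A)\bigr)+11 .
\]
In particular, the ratio can be made arbitrarily small throughout \(A\) if and only if \(\Lambda(A)=\infty\).
\end{theorem}

\begin{remark}[Finite sets and a Cantor set]
Every finite set has infinite gap index. In contrast, let \(A\) be the middle-thirds Cantor set built on \([1/3,2/3]\). In any cover, take the interval \([a_j,b_j]\) that contains \(2/3\). The gap \((b_{j-1},a_j)\) lies in \((0,1/3)\) or in a removed middle third. In either case it lies in an interval \((x,x+y)\) with \(x+2y\le2/3\), so \(a_j-b_{j-1}\le y\le b_j-a_j\). Hence \(\Lambda(A)\le\log2\). By Theorem~\ref{thm:sets}, every instance has a level in this null set with \(\rthr\ge1/13\).
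\end{remark}

\subsection{An Instance That Is Hard at Many Levels}

The construction uses one reward scale for each target level. An item is the equal-revenue reward for its own level, and it serves as part of the large uncertain reward for all lower levels.

\begin{lemma}[Stacked instance]
\label{lem:stack}
Let \(0=b_0<b_1<\cdots<b_m<1\) and \(K>0\), and put \(\Delta_j=b_j-b_{j-1}\). There is an instance with \(m+1\) bounded rewards such that
\[
    \ron(\alpha)\le\frac1K
    \qquad\text{for all }\alpha\in\bigcup_{j=1}^m\bigl[\,b_j-\Delta_je^{-K\theta(b_j)},\ b_j\,\bigr].
\]
\end{lemma}

\begin{proof}
Set \(b_{m+1}=1\), \(\Delta_{m+1}=1-b_m\) and \(N=e^{K\theta(b_m)}\). Define scales by \(H_0=1\) and \(H_j=NH_{j-1}/\Delta_j\). Independently for \(j=1,\ldots,m+1\), let
\[
    X_j=
    \begin{cases}
        0,&\text{with probability }b_{j-1}/b_j,\\
        H_j\min\{1/U_j,N\},&\text{with probability }\Delta_j/b_j,
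    \end{cases}
\]
where \(U_j\) is uniform on \((0,1)\). Fix \(j\le m\) and a level \(\alpha\) in the \(j\)th interval. The items before \(j\) are at most \(NH_{j-1}=\Delta_jH_j\le H_j\). The items after \(j\) are all zero with probability \(\prod_{i>j}b_{i-1}/b_i=b_j\), and their nonzero values are at least \(NH_j\). Moreover,
\[
    \pr{X_j>x}\le\frac{\Delta_jH_j}{b_j\,x}\qquad(x>0),
\]
with equality on \([H_j,NH_j)\). Since \(\alpha\le b_j\), Lemma~\ref{lem:online} gives
\[
    V(\alpha)\le\max\Bigl\{\Delta_jH_j,\ \frac{\Delta_jH_j}{b_j}\log\frac1{1-b_j}\Bigr\}=\Delta_jH_j\,\theta(b_j).
\]
For the prophet, \(F(x)=b_j-\Delta_jH_j/x\) on \([H_j,NH_j)\). Thus \(Q(u)=\Delta_jH_j/(b_j-u)\) for \(b_{j-1}<u<b_j-\Delta_j/N\). As \(N\ge e^{K\theta(b_j)}\),
\[
    L(\alpha)\ge\int_{b_{j-1}}^{b_j-\Delta_je^{-K\theta(b_j)}}\frac{\Delta_jH_j}{b_j-u}\,du=K\Delta_jH_j\,\theta(b_j).
    \qedhere
\]
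\end{proof}

\subsection{Proofs of the Main Results}

The converse to the construction rests on two lemmas, proved in Subsection~\ref{sec:technical}. For a \(K\)-hard level \(\alpha\) and \(0<s<K\), define \(d_s(\alpha)\in(0,\alpha)\) by
\[
    L\bigl(\alpha-d_s(\alpha)\bigr)=(1-s/K)\,L(\alpha).
\]
This is the width of the range of quantiles just below \(\alpha\) that supplies a fraction \(s/K\) of the benchmark. The first lemma says that this width is small and that it controls the distance to later hard levels.

\begin{lemma}[Spacing of hard levels]
\label{lem:spacing}
Let \(\alpha\) be \(K\)-hard and \(0<s<K\).
\begin{enumerate}
\item[(i)] If \(0\le u<\alpha\) and \(0\le x\le K-s-KL(u)/L(\alpha)\), then
\[
    d_s(\alpha)\le(\alpha-u)\min\bigl\{e^{-x},\ e^{-\theta(\alpha)(x-3\alpha)}\bigr\}.
\]
\item[(ii)] If \(\beta\ge\alpha\) is \(K\)-hard and \(L(\beta)\le\rho L(\alpha)\), then
\[
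    \beta-\alpha\le\frac{d_s(\alpha)}{e^{s/\rho}-1}\le\frac\rho s\,d_s(\alpha).
\]
\end{enumerate}
\end{lemma}

The second says that the hard levels of any instance are arranged essentially as in Lemma~\ref{lem:stack}.

\begin{lemma}[Covering of hard levels]
\label{lem:cover}
Let \(K\ge5\), and let \(A\) be a nonempty compact set of \(K\)-hard levels of one instance. Then \(A\) has a cover such that, for \(1\le j\le m\), we have \(a_j,b_j\in A\) and
\[
    b_j-a_j\le2K\,e^{-\theta(a_j)(K-5)}\,(b_j-b_{j-1}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
Put \(K=1/\eps\). Since \(\rthr\le\ron\), it suffices to prove the upper bounds on the measure for \(\rthr\) and the lower bounds for \(\ron\). By inner regularity, the upper bounds need only be checked on nonempty compact sets \(A\) of \(K\)-hard levels.

\emph{Step 1: Part (ii).}
If \(A\subset(a,1)\), summing Lemma~\ref{lem:cover} over \(j\) gives \(|A|\le2Ke^{-\theta(a)(K-5)}\). For sharpness, apply Lemma~\ref{lem:stack} with \(m=1\) and \(b_1=a+\eps\). For small \(\eps\), the resulting interval lies in \((a,1)\). Its length is at least \(a\,e^{-\theta(a+\eps)/\eps}\), and \(\theta(a+\eps)/\eps=\theta(a)/\eps+\theta'(a)+o(1)\).

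\emph{Step 2: The lower bound in (i).}
Apply Lemma~\ref{lem:stack} with \(b_j=j/(m+1)\). The intervals are disjoint, and their total length \(\sum_j\Delta_je^{-K\theta(b_j)}\) is a Riemann sum. Letting \(m\to\infty\) shows that the supremum in (i) is at least
\[
    \int_0^1e^{-K\theta(p)}\,dp=\frac{e^{-K}}K\int_0^Ke^{-K(\theta(y/K)-1)}\,dy .
\]
The last integrand is at most \(e^{-y/2}\) and converges to it as \(K\to\infty\). The last integral therefore tends to \(2\).

\emph{Step 3: A finer decomposition.}
Lemma~\ref{lem:cover} is too coarse for the matching upper bound, so we use Lemma~\ref{lem:spacing} directly. Let \(K\) be large, and set
\[
    s=K^{1/4},\qquad\eta=K^{-1/2},\qquad\lambda=\frac{K-s-10}2,\qquad\zeta=K^2e^{s-\sqrt K/2}.
\]
Let \(\alpha_0=0\) and \(\alpha_1=\min A\). For \(i\ge1\), let \(\alpha_{i+1}\) be the least \(\alpha\in A\) with \(L(\alpha)\ge(1+\eta)L(\alpha_i)\), if there is one. The sequence is finite, because \(L\) is bounded and bounded away from zero on \(A\). Write \(d_i=d_s(\alpha_i)\) for \(i\ge1\). If \(\beta\in A\) and \(\alpha_i\) is the last term not exceeding \(\beta\), then \(L(\beta)\le(1+\eta)L(\alpha_i)\). Lemma~\ref{lem:spacing}(ii) therefore gives
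\begin{equation}
    |A|\le\frac{\sum_{i\ge1}d_i}{e^{s/(1+\eta)}-1}.
    \label{eq:sum-d}
\end{equation}

\emph{Step 4: Summing the widths.}
Suppose first that \(L(\alpha_i)\ge K^2L(\alpha_{i-1})\), as is the case for \(i=1\). Apply Lemma~\ref{lem:spacing}(i) with \(u=\alpha_{i-1}\) and \(x=K-s-1/K\). Since \(\theta(\alpha_i)\ge1+\alpha_i/2\) and \(x-3\alpha_i\ge K-s-4>0\), we have \(\theta(\alpha_i)(x-3\alpha_i)\ge x+\lambda\alpha_i\). Hence
\[
    d_i\le e^{s-K+1/K}(\alpha_i-\alpha_{i-1})e^{-\lambda\alpha_i}
    \le e^{s-K+1/K}\int_{\alpha_{i-1}}^{\alpha_i}e^{-\lambda p}\,dp .
\]
These indices contribute at most \(e^{s-K+1/K}/\lambda\) in total.

Suppose instead that \(L(\alpha_i)<K^2L(\alpha_{i-1})\), so that \(i\ge2\). Lemma~\ref{lem:spacing}(ii) gives \(\alpha_i-\alpha_{i-1}\le K^2d_{i-1}\). Also,
\[
    K-\frac{KL(\alpha_{i-1})}{L(\alpha_i)}\ge\frac{K\eta}{1+\eta}\ge\frac{\sqrt K}2 .
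\]
Lemma~\ref{lem:spacing}(i) with \(u=\alpha_{i-1}\) and \(x=\sqrt K/2-s\) then gives \(d_i\le\zeta d_{i-1}\).

Together, the two cases yield \((1-\zeta)\sum_id_i\le e^{s-K+1/K}/\lambda\). By \eqref{eq:sum-d},
\[
    |A|\le\frac{e^{-K}}\lambda\cdot\frac{e^{1/K}}{1-\zeta}\cdot\frac{e^s}{e^{s/(1+\eta)}-1}.
\]
The right-hand side depends only on \(K\). As \(K\to\infty\), we have \(\lambda\sim K/2\), \(\zeta\to0\), \(s\to\infty\) and \(s\eta\to0\). The bound is therefore \((2+o(1))e^{-K}/K\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
Lemma~\ref{lem:stack} with \(m=1\), \(b_1=a+\sigma\) and \(K=\log(b_1/\sigma)/\theta(b_1)\) gives \(\ron\le1/K\) throughout \([a,a+\sigma]\). This proves the upper bound. For the lower bound, fix \(\delta>0\) and let \(1/\eps=(1+\delta)\log(1/\sigma)/\theta(a)\). By Theorem~\ref{thm:measure}(ii), for small \(\sigma\) and every instance,
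\[
    \pr{\rthr(\alpha)\le\eps}\le\frac2\eps\,e^{5\theta(a)}\sigma^\delta=o(1).
\]
Thus \(\E{\rthr(\alpha)}\ge(1-o(1))\,\eps\) uniformly over instances. Now let \(\delta\downarrow0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
If \(0<K<\Lambda(A)\), some cover satisfies \(b_j-a_j\le(b_j-b_{j-1})e^{-K\theta(b_j)}\) for all \(j\). Lemma~\ref{lem:stack} then gives \(\Gamma_{\mathrm{on}}(A)\ge K\). This proves the first inequality, and the second follows from \(\rthr\le\ron\).

For the third, suppose that all levels in \(A\) are \(K\)-hard for some instance. We may assume \(K\ge11\). Take the cover in Lemma~\ref{lem:cover}. Since \(1/(1-a_j)\le e^{\theta(a_j)}\) and \(\theta\ge1\), inequality \eqref{eq:theta} gives
\[
    1-\frac{\theta(a_j)}{\theta(b_j)}\le\frac{b_j-a_j}{1-a_j}\le2Ke^{6-K}.
\]
Consequently,
\[
    \frac1{\theta(b_j)}\log\frac{b_j-b_{j-1}}{b_j-a_j}
    \ge(K-5)\bigl(1-2Ke^{6-K}\bigr)-\log(2K)
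    \ge K-7-\log K,
\]
where we used \(2K(K-5)e^{6-K}\le132e^{-5}<1\) for \(K\ge11\). Hence \(K\le\Lambda(A)+7+\log K\). Because \(\log K\le K/4\) in this range, \(K\le\frac43(\Lambda(A)+7)\le10(1+\Lambda(A))\). Substituting this into the logarithm gives \(K\le\Lambda(A)+\log(1+\Lambda(A))+11\).
\end{proof}

\subsection{Technical Consequences of Hardness}
\label{sec:technical}

It remains to prove Lemmas~\ref{lem:spacing} and~\ref{lem:cover}. We first bound the value that the prophet can collect from a range of quantiles below \(\alpha\).

\begin{lemma}[Increments of the benchmark]
\label{lem:increment}
For \(0\le u\le v<\alpha<1\), put \(D=\log\frac{\alpha-u}{\alpha-v}\). Then
\[
    L(v)-L(u)\le T(\alpha)\min\Bigl\{D,\ \frac D{\theta(\alpha)}+3\alpha\Bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:floor}, \(Q(q)\le T(\alpha)/(\alpha-q)\). Integrating over \((u,v)\) gives the first bound.

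For the second, we average over thresholds. For \(q\in(0,\alpha)\) and \(p\in[0,1]\), let
\[
    h_q(p)\defeq\Bigl(\alpha-1-q+\frac q{\max\{q,p\}}\Bigr)_+,
\]
which is nonincreasing in \(p\). Lemma~\ref{lem:threshold} and \eqref{eq:cvar} give
\[
    T(\alpha)\ge\int_0^\infty h_q(F(x))\,dx,
    \qquad
    L(v)-L(u)=\int_0^\infty\bigl(v-\max\{u,F(x)\}\bigr)_+\,dx .
\]
By Tonelli's theorem, it suffices to find a measure \(\nu\) on \((0,\alpha)\), of mass at most \(D/\theta(\alpha)+3\alpha\), with
\begin{equation}
    \int h_q(p)\,\nu(dq)\ge\bigl(v-\max\{u,p\}\bigr)_+\qquad(0\le p\le1).
    \label{eq:dual}
\end{equation}
For \(p\in[0,\alpha)\), write \(p^-=p(1-\alpha)/(1-p)\). This lies in \([0,p]\), increases with \(p\), and satisfies \(\alpha-p^-=(\alpha-p)/(1-p)\). Take
\[
    \nu(dq)=\Bigl(\frac{\mathbf 1\{u^-<q<v\}}{\theta(\alpha)(\alpha-q)}+2\Bigr)dq .
\]
Its mass is \((D+u\theta(u))/\theta(\alpha)+2\alpha\le D/\theta(\alpha)+3\alpha\).

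Inequality \eqref{eq:dual} is trivial for \(p>v\), and for \(p<u\) it follows from the case \(p=u\). So let \(p\in[u,v]\) and \(\delta=\alpha-p\). As a function of \(q\),
\[
    h_q(p)=
    \begin{cases}
        0,&q\le p^-,\\
        \bigl(\delta-(1-p)(\alpha-q)\bigr)/p,&p^-<q<p,\\
        \alpha-q,&p\le q<\alpha.
    \end{cases}
\]
The graph is a triangle with base \(\delta/(1-p)\) and height \(\delta\), so \(2\int_0^\alpha h_q(p)\,dq=\delta^2/(1-p)\). Since \(u^-\le p^-\), integrating the two nonzero pieces gives
\[
    \int_{u^-}^v\frac{h_q(p)}{\alpha-q}\,dq=\bigl(\delta\theta(p)-\delta\bigr)+(v-p)=\delta\theta(p)-(\alpha-v).
\]
Both formulas remain valid at \(p=0\), where the middle piece is empty. Using \(\theta(\alpha)\ge1\) and \eqref{eq:theta},
\[
    \int h_q(p)\,\nu(dq)
    \ge\delta\,\frac{1-\alpha}{1-p}-(\alpha-v)+\frac{\delta^2}{1-p}
    =\delta-(\alpha-v)=v-p .
    \qedhere
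\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spacing}]
Put \(w=\alpha-d_s(\alpha)\). For (i), the hypothesis says that \(L(w)-L(u)\ge xL(\alpha)/K\ge0\). Since \(L(w)>0\), it follows that \(u\le w\). Apply Lemma~\ref{lem:increment} with \(v=w\), and use \(T(\alpha)\le L(\alpha)/K\). With \(D=\log((\alpha-u)/d_s(\alpha))\), we obtain \(x\le D\) and \(x\le D/\theta(\alpha)+3\alpha\). These are the two bounds in (i).

For (ii), we may assume \(\beta>\alpha\). Apply the first bound of Lemma~\ref{lem:increment} at level \(\beta\) to the range \([w,\alpha]\):
\[
    \frac sKL(\alpha)=L(\alpha)-L(w)
    \le T(\beta)\log\frac{\beta-w}{\beta-\alpha}
    \le\frac{\rho L(\alpha)}K\log\Bigl(1+\frac{d_s(\alpha)}{\beta-\alpha}\Bigr).
\]
Rearranging and using \(e^y-1\ge y\) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Combine the two parts of Lemma~\ref{lem:spacing} with \(s=1\), \(x=K-2\) and \(\rho=K\). Whenever \(\alpha\le\beta\) lie in \(A\), \(L(\beta)\le KL(\alpha)\) and \(KL(u)\le L(\alpha)\), we get
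\begin{equation}
    \beta-\alpha\le Ke^{-\theta(\alpha)(K-5)}(\alpha-u).
    \label{eq:one-step}
\end{equation}
Call \(b\in A\) \emph{terminal} if \(L(\beta)>KL(b)\) for every \(\beta\in A\) with \(\beta>b\). The point \(\max A\) is terminal. There are finitely many terminal points \(b_1<\cdots<b_m\), because \(L\) is bounded and bounded away from zero on \(A\). With \(b_0=0\), the set
\[
    A\cap(b_{j-1},b_j]=\{\alpha\in A:KL(b_{j-1})\le L(\alpha)\le L(b_j)\}
\]
is compact. Let \(a_j\) be its minimum. This defines a cover with \(KL(b_{j-1})\le L(a_j)\).

Fix \(j\) with \(a_j<b_j\), and set \(z_{-2}=z_{-1}=b_{j-1}\) and \(z_0=a_j\). For \(i\ge0\), as long as \(z_i<b_j\), let
\[
    z_{i+1}=\max\{\beta\in A:L(\beta)\le KL(z_i)\}.
\]
Then \(z_{i+1}>z_i\) because \(z_i\) is not terminal, and \(z_{i+1}\le b_j\) because \(b_j\) is terminal. We also have \(KL(z_{i-2})\le L(z_i)\) for every \(i\ge0\). For \(i\le1\) this was shown above, and for \(i\ge2\) it follows from \(z_i>z_{i-1}\) and the maximality of \(z_{i-1}\). Hence the sequence reaches \(z_k=b_j\) for some finite \(k\ge1\).

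Apply \eqref{eq:one-step} to \((u,\alpha,\beta)=(z_{i-2},z_i,z_{i+1})\), use \(\theta(z_i)\ge\theta(a_j)\), and sum:
\[
    b_j-a_j\le Ke^{-\theta(a_j)(K-5)}\sum_{i=0}^{k-1}(z_i-z_{i-2}).
\]
The sum equals \(z_{k-1}+z_{k-2}-2b_{j-1}\), which is at most \(2(b_j-b_{j-1})\).
\end{proof}

\end{document}
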